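# A Short Proof of the Zero-Imputation Error Bound with Data Missing Heterogeneously

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Zero-imputation method of Lu and Chen (2024) predicts ratings when each entry has its own chance of being observed. Its error bound rests on a spectral norm inequality for sparse random matrices, whose existing proofs use discrepancy estimates, Gaussian comparison or concentration of measure. In this article, we replace that machinery by one counting observation: a closed walk whose steps can be paired with their reversals is determined by its starting point, its visit counts and one permutation. This gives a short, self-contained proof of the error bound with explicit constants, over the whole range of sparsity. We also show that the bound as printed omits one of two symmetric approximation terms, and that no estimator satisfies it in general without that term.

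*Key words and phrases:* Bipartite Graph, Missing Values, Singular Value Thresholding, Spectral Norm.

## 1. Introduction

Consider $n$ users and $m\le n$ items, with ratings collected in a matrix $S$. Entry $(i,j)$ is revealed with probability $O_{i,j}$. These probabilities are unknown and unequal, but have a common order $\delta$. Lu and Chen (2024) estimate $P(S_{i,j}\ge k)$ by thresholding the singular values of two zero-filled binary matrices and taking an entrywise ratio. Their main result, Theorem 1, bounds the mean squared error whenever $\delta\ge C_1\log(n)/n$. They describe their proof as a modification of those of Chatterjee (2015) and Xu (2018).

An argument of this type has an easy deterministic part and a hard probabilistic part. The deterministic part bounds the error of thresholding by the spectral norm of the noise (Koltchinskii et al., 2011; Shah et al., 2016; Xu, 2018). The probabilistic part states that if $A$ has independent entries in $[0,1]$ with means at most $\delta$, then with high probability
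$$\|A-\mathbb EA\|\le C\sqrt{n\delta}. \tag{1.1}$$
The matrix Bernstein inequality loses a factor $\sqrt{\log n}$ here, and a plain net argument gives only $\sqrt n$. Neither is enough for the theorem.

Several routes to (1.1) are known. Feige and Ofek (2005) and Lei and Rinaldo (2015) follow the Kahn–Szemerédi method: they discretize the sphere, separate light from heavy pairs, and treat the heavy pairs by a discrepancy estimate and a case analysis. Hajek et al. (2016, Theorem 5) reduce to identically distributed entries and then invoke the theorem of Seginer (2000) and Talagrand's concentration inequality. The simplest complete argument we know, and the closest to ours, is that of Bandeira and van Handel (2016). They group closed walks by shape, compare trace moments with those of a smaller Gaussian matrix, and bound the latter by Slepian's lemma and Gaussian concentration. More recently, Meller (2026), extending an argument of Fang, bounds trace moments using orthogonal polynomials, a moment comparison and a net. Several of these results are more general than (1.1), or have sharper constants than ours.

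In this paper, we count the walks directly. The resulting proof is simpler in three respects. First, all the combinatorics is one injection into a set of size $p!$, with no shapes, nets or cases. Second, no auxiliary random matrix theorem is needed, because the count is summed by a geometric series. Third, the same count gives the tail probability through Markov's inequality, so no concentration theorem is needed. Beyond Cauchy–Schwarz, the proof of the main theorem quotes only the inequalities of Jensen, Markov and Weyl.

The individual devices are classical. Symmetrization and random phases are standard. Charging each vertex to the edge that first reaches it is usual in the moment method (Füredi and Komlós, 1981; Bandeira and van Handel, 2016, Lemma 2.5). Recording a walk by its ordered exits underlies the BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951), and pairing labels attached to vertices is the idea of the configuration model (Bollobás, 1980). Our contribution is their combination into a direct proof of (1.1), which we have not seen elsewhere. We claim no novelty for the deterministic part.

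One correction to the statement is unavoidable. The estimator uses two matrices, but display (2.2) of Lu and Chen, in the manuscript version used here, contains the approximation error of only one. Read literally, that display is false. Section 2 states the theorem with both terms and recovers both of their corollaries unchanged. Section 3 gives the counterexample, and a condition under which the one-term display holds. All proofs are in the Appendix.

## 2. Error bound for Zero-imputation with order-scaled ratings

The ratings take values in $\{1,\dots,K\}$, and $R_{i,j}\sim Ber(O_{i,j})$ indicates that $S_{i,j}$ is observed. As in Lu and Chen (2024), all the variables $S_{i,j}$ and $R_{i,j}$ are independent given their parameters. For $2\le k\le K$, define the upper and lower matrices
$$A^{(k)}_{i,j}=R_{i,j}\,1\{S_{i,j}\ge k\},\qquad A_{(k);i,j}=R_{i,j}\,1\{S_{i,j}<k\}.$$
Their means add up to $O$, and
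$$P(S_{i,j}\ge k)=\frac{\mathbb E A^{(k)}_{i,j}}{\mathbb E A^{(k)}_{i,j}+\mathbb E A_{(k);i,j}}. \tag{2.1}$$
The estimator substitutes thresholded matrices for the two means.

**Algorithm 1** Zero-imputation (Lu and Chen, 2024)

*Input:* The observed ratings; a threshold $\lambda>0$; a floor $\varepsilon>0$.

1. In the SVDs of $A^{(k)}$ and $A_{(k)}$, replace each singular value $\sigma$ by $\max\{\sigma-\lambda,0\}$. Call the results $\hat A^{(k)}$ and $\hat A_{(k)}$.
2. Set $\hat S^k=\hat A^{(k)}/\max\{\hat A^{(k)}+\hat A_{(k)},\varepsilon\}$, entry by entry.

*Output:* $\hat S=1+\sum_{k=2}^K\hat S^k$.

Let $\delta=\delta_{n,m}>0$ be the sparsity parameter, so that
$$O=\delta\tilde O,\qquad \mathbb EA^{(k)}=\delta\tilde P^{(k)},\qquad \mathbb EA_{(k)}=\delta\tilde P_{(k)},$$
where $\tilde O$, $\tilde P^{(k)}$ and $\tilde P_{(k)}$ have entries in $[0,1]$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_i(M)$ for the $i$-th largest singular value of $M$, taken to be zero for $i>m$. Put
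$$T_r(M)=\sum_{i\ge r+1}\sigma_i^2(M),\qquad L_k=\frac1{mn}\sum_{i,j}\big(\hat S^k_{i,j}-P(S_{i,j}\ge k)\big)^2 .$$

**Theorem 1.** *Suppose that $m\le n$, $\delta\ge C_1\log(n)/n$ with $C_1>0$, and $\min_{i,j}\tilde O_{i,j}\ge\tilde C_2>0$. Take any $C_3>0$, any $C_2\in(0,\tilde C_2]$, and any $C_0>0$ with*
$$C_0^2\ge 320+80\,(C_3+3+\log_2K)/C_1 .$$
*Run Algorithm 1 with $\lambda=C_0\sqrt{\delta n}$ and $\varepsilon=C_2\delta$. Then, with probability at least $1-n^{-C_3}$, simultaneously for $2\le k\le K$,*
$$L_k\le\min_{0\le r\le m}\Big\{\frac{C_4\,r}{m\delta}+\frac{C_5}{mn}\big(T_r(\tilde P^{(k)})+T_r(\tilde P_{(k)})\big)\Big\}, \tag{2.2}$$
*where $C_4=160\,C_0^2/C_2^2$ and $C_5=320/C_2^2$.*

**Remark 1.** The original statement asserts only that suitable $C_0$, $C_2$ and $C_3$ exist. Here $C_3$ is arbitrary and the constants are explicit. The condition $m\delta\to\infty$ is not needed for (2.2).

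**Remark 2.** The same proof covers hard thresholding. It also covers the variant that resets negative entries of $\hat A^{(k)}$ and $\hat A_{(k)}$ to zero, since this can only reduce their entrywise errors.

The two corollaries of Lu and Chen place their assumptions on all the matrices $\tilde P$, so they need no correction. In the second, their condition $\alpha>1$ can be relaxed.

**Corollary 1.** *In the setting of Theorem 1, suppose that the ranks of all $\tilde P^{(k)}$ and $\tilde P_{(k)}$ are bounded. Then $\frac1{mn}\|\hat S-\mathbb ES\|_F^2=O_p\big(\frac1{m\delta}\big)$.*

**Corollary 2.** *In the setting of Theorem 1, suppose that $m\delta\to\infty$ and that all $\tilde P^{(k)}$ and $\tilde P_{(k)}$ satisfy $\sigma_r\le C\sqrt{mn}\,r^{-\alpha}$ for some $\alpha>1/2$. Then $\frac1{mn}\|\hat S-\mathbb ES\|_F^2=O_p\big((\frac1{m\delta})^{1-\frac1{2\alpha}}\big)$.*

## 3. The role of the lower matrix

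The inequality printed by Lu and Chen has the form
$$L_k\le\min_{0\le r\le m}\Big\{\frac{C_4'\,r}{m\delta}+\frac{C_5'}{mn}T_r(\tilde P^{(k)})\Big\}. \tag{3.1}$$
It follows at once from (2.2) if the tails of $\tilde P_{(k)}$ are at most a constant multiple of those of $\tilde P^{(k)}$. It also holds when the observation probabilities have bounded rank, which includes homogeneous missingness.

**Proposition 1.** *In the setting of Theorem 1, suppose that $\operatorname{rank}(\tilde O)\le\rho$. Then, with probability at least $1-n^{-C_3}$, (3.1) holds for all $k$ with $C_4'=(1+\rho)C_4$ and $C_5'=2C_5$.*

Without some such condition, the numerator of (2.1) can be constant while its denominator is impossible to learn.

**Proposition 2.** *Let $m=n$, $K=2$ and $\delta=1$. For every estimator of the probabilities $P(S_{i,j}\ge2)$, there is a model with $\min_{i,j}\tilde O_{i,j}=1/2$ and $\operatorname{rank}(\tilde P^{(2)})=1$ under which its error $L_2$ is at least $1/864$ with probability at least $1-10/n^2$.*

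For large $n$, these models meet every hypothesis of the original theorem, while (3.1) with $r=1$ would give $L_2\le C_4'/n$. Hence the second tail in (2.2) cannot be deleted, whatever the constants.

## Appendix: Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $A$ be an $n\times m$ matrix, $m\le n$, with independent entries in $[0,1]$ whose means are at most $\delta$. For every $t>0$,*
$$P(\|A-\mathbb EA\|>t)\le 2m\exp(4n\delta-t^2/20).$$

*Proof. Step 1: random phases.* Take an independent copy $A'$ of $A$ and, independently, i.i.d. angles $\theta_{i,j}$ uniform on $[-\pi/2,\pi/2]$. Put
$$Z_{i,j}=(A_{i,j}-A'_{i,j})\,e^{\sqrt{-1}\,\theta_{i,j}},\qquad\text{so that}\qquad \mathbb E(Z\mid A)=\tfrac2\pi(A-\mathbb EA).$$
Since $A_{i,j}-A'_{i,j}$ is symmetric, the law of $Z_{i,j}$ is invariant under rotations of the complex plane. Hence $\mathbb E Z_{i,j}^a\bar Z_{i,j}^b=0$ for $a\ne b$. For $a=b\ge1$, this moment is at most $\mathbb E|Z_{i,j}|\le q:=\min\{1,2\delta\}$.

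Fix an integer $p\ge1$. Expand $\operatorname{tr}(Z^*Z)^p$ as a sum over closed walks of length $2p$ in the complete bipartite graph of users and items, starting at an item $v_0$. A step from user $i$ to item $j$ carries the factor $Z_{i,j}$, and the reverse step carries $\bar Z_{i,j}$. A walk has zero expectation unless it is *balanced*, meaning that it crosses each edge equally often in the two directions.

Let $d_v$ be the number of steps leaving vertex $v$. Each visited vertex other than $v_0$ is first reached along an edge not used before. So a balanced walk has expectation at most $\prod_{v\ne v_0}q^{1\{d_v>0\}}$.

*Step 2: at most $p!$ balanced walks have given $v_0$ and $d=(d_v)$.* Give the label $(v,h)$ to the step that leaves $v$ for the $h$-th time. The set of labels depends only on $d$, and consists of $p$ item labels and $p$ user labels. For each balanced walk, choose a way of pairing off its steps so that the two steps in each pair are reverses of each other. This is one of the $p!$ bijections between item labels and user labels.

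The bijection determines the walk. Indeed, the walk starts at $v_0$, and on leaving $v$ for the $h$-th time it must move to the vertex named in the partner of $(v,h)$.

*Step 3: summation.* Since $\sum_vd_v=2p$, we may insert the factor $4^p\prod_v2^{-d_v}=1$. We then sum over all $d$ with $d_{v_0}\ge1$, dropping every other constraint:
$$\mathbb E\operatorname{tr}(Z^*Z)^p\le m\,p!\,4^p\Big(\sum_{h\ge1}2^{-h}\Big)\Big(1+q\sum_{h\ge1}2^{-h}\Big)^{n+m-1}\le m\,p!\,4^pe^{4n\delta}.$$
Jensen's inequality and $\|Z\|^{2p}\le\operatorname{tr}(Z^*Z)^p$ give
$$\mathbb E\|A-\mathbb EA\|^{2p}\le(\pi/2)^{2p}\,\mathbb E\|Z\|^{2p}\le m\,e^{4n\delta}\,\pi^{2p}\,p!,$$
which also holds for $p=0$. Divide by $20^pp!$ and sum over $p\ge0$. As $\pi^2<10$, we get $\mathbb E\exp(\|A-\mathbb EA\|^2/20)\le2me^{4n\delta}$. Markov's inequality finishes the proof. $\square$

The next lemma is the known deterministic step (see Shah et al., 2016; Xu, 2018). It uses Weyl's inequality $\sigma_i(A)\le\sigma_i(M)+\|A-M\|$.

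**Lemma 2.** *Let $\|A-M\|\le\lambda/2$, and let $\hat A$ be obtained from $A$ by soft or hard singular value thresholding at $\lambda$. For every integer $r\ge0$,*
$$\|\hat A-M\|_F^2\le16\lambda^2r+64\,T_r(M).$$

*Proof.* Let $s$ be the number of singular values of $M$ that are at least $\lambda/2$, and let $M_s$ be the SVD of $M$ truncated to those terms. By Weyl's inequality, $\sigma_{s+1}(A)<\lambda$, so $\hat A$ has rank at most $s$. Thus $\hat A-M_s$ has rank at most $2s$, and
$$\|\hat A-M_s\|\le\|\hat A-A\|+\|A-M\|+\|M-M_s\|\le2\lambda .$$
It follows that $\|\hat A-M_s\|_F^2\le8\lambda^2s$. Therefore
$$\|\hat A-M\|_F^2\le16\lambda^2s+2T_s(M)\le64\sum_i\min\{\lambda^2/4,\sigma_i^2(M)\}\le16\lambda^2r+64\,T_r(M).\qquad\square$$

*Proof of Theorem 1.* The claim is empty for $n=1$, so let $n\ge2$. Apply Lemma 1 with $t=\lambda/2$ to the $2(K-1)$ matrices $A^{(k)}$ and $A_{(k)}$. All are within $\lambda/2$ of their means in spectral norm, except with probability at most
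$$4Kn\exp\{-(C_0^2/80-4)\,n\delta\}\le4K\,n^{-C_3-2-\log_2K}\le n^{-C_3}.$$
We work outside this exceptional event.

Fix $k,i,j$. Let $a,b,\hat a,\hat b$ be the $(i,j)$ entries of $\mathbb EA^{(k)},\mathbb EA_{(k)},\hat A^{(k)},\hat A_{(k)}$. Put $Q=a/(a+b)\in[0,1]$ and $D=\max\{\hat a+\hat b,\varepsilon\}$. Since $a+b\ge\varepsilon$, we have $|D-a-b|\le|\hat a-a|+|\hat b-b|$. Hence
$$|\hat S^k_{i,j}-Q|=\frac{|(\hat a-a)-Q\,(D-a-b)|}{D}\le\frac{2|\hat a-a|+|\hat b-b|}{\varepsilon}.$$
Square, use $(2x+y)^2\le5(x^2+y^2)$, sum over $(i,j)$, and apply Lemma 2 to both matrices. By (2.1), for every $r\ge0$,
$$L_k\le\frac{5}{mn\,C_2^2\delta^2}\Big\{32\,C_0^2\,n\delta\,r+64\,\delta^2\big(T_r(\tilde P^{(k)})+T_r(\tilde P_{(k)})\big)\Big\}. \tag{A.1}$$
This is (2.2). $\square$

### A.2 Proofs of Corollaries 1 and 2

Since $\mathbb ES_{i,j}=1+\sum_{k\ge2}P(S_{i,j}\ge k)$, Cauchy–Schwarz gives $\frac1{mn}\|\hat S-\mathbb ES\|_F^2\le(K-1)\sum_kL_k$. For Corollary 1, take $r$ in (A.1) to be the largest of the ranks. For Corollary 2, both tails are $O(mn\,r^{1-2\alpha})$ for $r\ge1$, and we take $r=\lceil(m\delta)^{1/(2\alpha)}\rceil$. $\square$

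### A.3 Proof of Proposition 1

We keep the event and notation of the proof of Theorem 1. By the Eckart–Young theorem, $T_r(M)$ is the squared Frobenius distance from $M$ to the matrices of rank at most $r$. As $\tilde P_{(k)}=\tilde O-\tilde P^{(k)}$, it follows that $T_{r+\rho}(\tilde P_{(k)})\le T_r(\tilde P^{(k)})$. For $r\ge1$, the required bound is then given by (A.1) at $r+\rho\le(1+\rho)r$.

For $r=0$, use instead
$$|\hat S^k_{i,j}-Q|\le(|\hat a|+a)/\varepsilon\le(|\hat a-a|+2a)/\varepsilon .$$
Squaring, summing and applying Lemma 2 with $r=0$ gives
$$L_k\le\frac{325\,T_0(\tilde P^{(k)})}{C_2^2\,mn}\le\frac{2C_5}{mn}\,T_0(\tilde P^{(k)}).\qquad\square$$

### A.4 Proof of Proposition 2

Let every entry of $\tilde P^{(2)}$ be $1/4$, and let $\tilde P_{(2)}=B\in\{1/4,1/2\}^{n\times n}$. Each entry follows one of two laws:

| $B_{i,j}$ | $O_{i,j}$ | $P(S_{i,j}\ge2)$ | Probabilities of observing 2, 1, nothing |
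|---|---|---|---|
| $1/4$ | $1/2$ | $1/2$ | $1/4,\ 1/4,\ 1/2$ |
| $1/2$ | $3/4$ | $1/3$ | $1/4,\ 1/2,\ 1/4$ |

Draw $B$ uniformly at random. Given the data, its entries remain independent, and each takes either value with probability at least $1/3$. Every real number is at distance at least $1/12$ from one of the targets $1/2$ and $1/3$.

Let $N$ be the number of entries at which the estimator errs by at least $1/12$. Given the data, $N$ is a sum of independent indicators, with mean at least $n^2/3$ and variance at most $n^2/4$. Chebyshev's inequality gives $P(N<n^2/6)\le9/n^2$, and $N\ge n^2/6$ implies $L_2\ge1/864$.

Also, $\min_{i,j}\tilde O_{i,j}=1/2$ except with probability $2^{-n^2}\le1/n^2$. By averaging, some fixed $B$ with $\min_{i,j}\tilde O_{i,j}=1/2$ has $P(L_2\ge1/864\mid B)\ge1-10/n^2$. $\square$

## References

Bandeira, A. S. and van Handel, R. (2016), "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *The Annals of Probability*, 44, 2479–2506.

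Bollobás, B. (1980), "A probabilistic proof of an asymptotic formula for the number of labelled regular graphs," *European Journal of Combinatorics*, 1, 311–316.

Chatterjee, S. (2015), "Matrix estimation by universal singular value thresholding," *The Annals of Statistics*, 43, 177–214.

Feige, U. and Ofek, E. (2005), "Spectral techniques applied to sparse random graphs," *Random Structures & Algorithms*, 27, 251–275.

Füredi, Z. and Komlós, J. (1981), "The eigenvalues of random symmetric matrices," *Combinatorica*, 1, 233–241.

Hajek, B., Wu, Y., and Xu, J. (2016), "Achieving exact cluster recovery threshold via semidefinite programming," *IEEE Transactions on Information Theory*, 62, 2788–2797.

Koltchinskii, V., Lounici, K., and Tsybakov, A. B. (2011), "Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion," *The Annals of Statistics*, 39, 2302–2329.

Lei, J. and Rinaldo, A. (2015), "Consistency of spectral clustering in stochastic block models," *The Annals of Statistics*, 43, 215–237.

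Lu, J. and Chen, K. (2024), "A zero-imputation approach in recommendation systems with data missing heterogeneously," *Statistica Sinica*, 34, 421–438.

Meller, R. (2026), "Two-sided estimates for the spectral norm of matrices with independent entries," *arXiv preprint arXiv:2612.28522*.

Seginer, Y. (2000), "The expected norm of random matrices," *Combinatorics, Probability and Computing*, 9, 149–166.

Shah, N. B., Balakrishnan, S., Guntuboyina, A., and Wainwright, M. J. (2016), "Stochastically transitive models for pairwise comparisons: Statistical and computational issues," in *International Conference on Machine Learning*, PMLR.

van Aardenne-Ehrenfest, T. and de Bruijn, N. G. (1951), "Circuits and trees in oriented linear graphs," *Simon Stevin*, 28, 203–217.

Xu, J. (2018), "Rates of convergence of spectral methods for graphon estimation," in *International Conference on Machine Learning*, PMLR, pp. 5433–5442.
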